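\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.9truecm]{geometry}

\def\eps{\varepsilon}
\def\O{\Omega}
\def\R{\mathbb{R}}
\def\HH{\mathcal{H}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\bib}[4]{\bibitem{#1}{\sc#2: }{\it#3. }{#4.}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\theoremstyle{remark}
\newtheorem{rema}[theo]{Remark}

\title[The free boundary of optimal potentials]{The free boundary of optimal potentials\\ with a changing sign source}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We minimize a linear cost with positive weight over the Schr\"odinger potentials $V\ge0$ satisfying $\int e^{-\alpha V}dx\le m$. If the source changes sign, an optimal potential may equal $+\infty$ on a large set, whose boundary is the free boundary of an obstacle problem. We show that, when the constraint is active, optimality forbids most of the singularities that the obstacle problem allows. Where the data are smooth and positive, the singular set has locally finite $\HH^{d-2}$ measure; in the plane it is therefore discrete. Singular points of rank at least two do not exist for $d\le3$, and form a set of dimension at most $d-4$ otherwise. The bound $d-4$ is attained, and singular points of rank one do occur in the plane.
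\end{abstract}

\maketitle

\textbf{Keywords:} optimal potentials, free boundary, obstacle problem, singular set, second order conditions

\medskip\textbf{2020 Mathematics Subject Classification:} 35R35, 49K20, 49N60, 35J10

\section{Introduction and setting of the problem}\label{sintro}

This paper deals with the solutions of the optimal control problem
\be\label{minpb}
\min\bigg\{\int_D gu\,dx\ :\ -\Delta u+Vu=f,\ u\in H^1_0(D),\ \int_De^{-\alpha V}dx\le m\bigg\}.
\ee
The set $D\subset\R^d$, $d\ge2$, is open and bounded, $\alpha$ and $m$ are positive, and the control is a measurable function $V:D\to[0,+\infty]$. We always assume
$$f,g\in L^\infty(D),\qquad \inf_Dg>0,$$
while the sign of $f$ is arbitrary.

The exponential constraint was proposed in \cite{bgrv} as a substitute for the volume constraint of shape optimization. For a changing sign source, the existence of a solution of \eqref{minpb} is due to Buttazzo, Maestre and Velichkov \cite{bmv}. They also derived formal optimality conditions and computed several planar examples, in which the potential reaches the numerical upper bound on large regions. This suggests a question: {\it where is an optimal potential really infinite, and how regular is that set?} We call $\Lambda=\{V=+\infty\}$ the {\it wall} of $V$. It is negligible when $f<0$, but may have positive measure when $f$ changes sign (Remark \ref{rwall}).

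Without the constraint, the problem reduces to the classical obstacle problem, as Buttazzo and Velichkov \cite{bv} observed for optimal domains. If $m^*$ is the measure of the corresponding noncontact set, the constraint matters only for $m<m^*$. We shall see that in this case too $w=-u$ solves an obstacle problem, with contact set $\Lambda$. Hence, where $f$ is positive and H\"older continuous, the theory of Caffarelli \cite{caf,fgs} applies: $\partial\Lambda$ is a $C^{1,\beta}$ hypersurface outside a set $\Sigma$ of singular points $a$, at which
$$w(a+y)=p_a(y)+o(|y|^2)$$
for a nonzero quadratic form $p_a\ge0$. The rank of $p_a$ is called the rank of $a$.

For the obstacle problem, even with $C^\infty$ data, every rank occurs and $\Sigma$ may have positive $\HH^{d-1}$ measure (see \cite{sch}). Our main result, Theorem \ref{main}, is that optimal potentials behave much better. For $m<m^*$ and for every optimal potential:
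\begin{itemize}
\item[i)] there are no singular points of rank at least two if $d\le3$, and they form a set of Hausdorff dimension at most $d-4$ if $d\ge4$;
\item[ii)] where $f$ and $g$ are $C^2$, the whole of $\Sigma$ has locally finite $\HH^{d-2}$ measure.
\end{itemize}
Theorem \ref{texam} shows that i) is sharp for all $d\ge4$, and that ii) is sharp for $d=2$. We do not prove the sharpness of ii) for $d\ge3$. Nor do we study $\partial\Lambda$ on $\partial D$, or at points where $f$ vanishes or jumps.

As far as we know, the wall has not been studied before. The $BV$ regularity results of \cite{bcm} (see also the survey \cite{bcm2}) concern integrable potentials. The free boundaries of \cite{fmp} are the interfaces of bounded bang-bang potentials, which solve an unstable problem. For the obstacle problem, bounds on $\Sigma$ below dimension $d-1$ are known for {\it generic} data. For almost every member of a monotone family, $\Sigma$ is empty if $d=2$ by \cite{mon}, and $\HH^{d-4}(\Sigma)=0$ by \cite{frs}; the preprints \cite{kim,hu} obtain $\Sigma=\emptyset$ for $d=5,6$. These theorems give no information on a prescribed right-hand side, such as the one selected by \eqref{minpb}.

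The mechanism is the following. The solution of an obstacle problem is a convex function of the source, and in \eqref{minpb} we maximize its weighted integral. Optimality then bounds from above a second variation to which every singular point gives a positive contribution. Second variations were used to exclude singularities of unstable problems in \cite{mw,fmp}. From \cite{frs} we borrow the idea of measuring how fast a perturbation clears the contact set around a singular point. We obtain this rate without frequency formulas, by a comparison in the spirit of the concavity maximum principle of \cite{kor}, localized by a device from \cite{caf}.

Section \ref{sfirst} derives the obstacle problem and Section \ref{ssecond} the second order conditions. The main theorem is proved in Section \ref{sreg}, and the examples are built in Section \ref{sexam}.

\section{First order conditions of optimality}\label{sfirst}

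A potential is a measurable function $W:D\to[0,+\infty]$. We set $W_M=\min\{W,M\}$ and agree that $\infty\cdot0=0$. Integrals without a domain are over $D$. Let
$$a_W(\phi,\chi)=\int(\nabla\phi\nabla\chi+W\phi\chi)\,dx,\qquad H_W=\{\phi\in H^1_0(D):a_W(\phi,\phi)<\infty\}.$$
For $k\in L^\infty(D)$, the minimizer of $\frac12a_W(\phi,\phi)-\int k\phi$ on $H_W$ is denoted by $R_W(k)$, and the minimizer among the nonnegative elements of $H_W$ by $O_W(k)$. The operator $R_W$ is self-adjoint and order preserving, and $|R_W(k)|\le R_0(|k|)\le C\|k\|_\infty$. If $k\ge0$, then $R_{W_M}(k)$ decreases to $R_W(k)$ as $M\to\infty$.

\begin{lemm}\label{lobs}
The following properties hold.
\begin{itemize}
\item[i)] $z=O_W(k)$ if and only if $z=R_W(k+\mu)\ge0$ for a bounded $\mu\ge0$ with $\mu z=0$. One may take $\mu\le k^-$.
\item[ii)] $O_W(k)=R_{W'}(k)$, where $W'=W$ on $\{O_W(k)>0\}$ and $W'=+\infty$ elsewhere.
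\item[iii)] If $\tilde W\ge W$, then $R_{\tilde W}(\tilde k)\le O_{\tilde W}(\tilde k)\le O_W(k)+R_0\big((\tilde k-k)^+\big)$.
\end{itemize}
\end{lemm}

\begin{proof}
The convex functional $\frac12a_W(\phi,\phi)-\int k\phi+\int k^-\phi^-$ does not increase when $\phi$ is replaced by $\phi^+$. Its minimizer on $H_W$ is thus $O_W(k)$, and its Euler--Lagrange equation provides $\mu$. Conversely, the conditions in i) imply the variational inequality that characterizes $O_W(k)$. Restricting the test functions to $H_{W'}$ gives ii).

The first inequality in iii) follows from i). For the second one, write it as $\tilde z\le z+e$ and test the three equations with $\chi=(\tilde z-z-e)^+\in H_{\tilde W}$. This gives $\int|\nabla\chi|^2+\int(\tilde W\tilde z-Wz)\chi\le0$, so $\chi=0$.
\end{proof}

Until the end of Section \ref{sreg}, $V$ is a solution of \eqref{minpb}, and
$$h=-f,\qquad w=R_V(h),\qquad v=R_V(g),\qquad w^*=O_0(h),\qquad m^*=|\{w^*>0\}|.$$
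Thus $V$ maximizes $\int gR_V(h)$. Since $h\le Cg$, we have $w\le Cv$.

\begin{lemm}\label{lpen}
We have $w=O_V(h)$ and, for every potential $W$,
\be\label{pen}
\int gO_W(h)\le\int gw+C\Big(\int e^{-\alpha W}-m\Big)^+,
\ee
with $C$ independent of $W$.
\end{lemm}

\begin{proof}
If $W$ is admissible then so is $W'\ge W$, and \eqref{pen} follows from Lemma \ref{lobs} ii). Taking $W=V$, and using $O_V(h)\ge w$ and $g>0$, we get $w=O_V(h)$.

If $W$ is not admissible, then $W+s$ is admissible for $s=\alpha^{-1}\log(m^{-1}\int e^{-\alpha W})$. The function $z=O_{W+s}(h)\le w^*$ equals $O_W(h-sz)$. Hence $O_W(h)\le z+Cs$ by Lemma \ref{lobs} iii), and \eqref{pen} follows.
\end{proof}

In particular, the functions $z_M=O_{V_M}(h)$ satisfy
\be\label{zM}
z_M\ge w,\qquad \int(z_M-w)\le Ce^{-\alpha M}.
\ee

\begin{theo}\label{tfirst}
If $m\ge m^*$, then $w=w^*$. If $m<m^*$, the constraint is saturated and there is $\kappa>0$ such that
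\be\label{EL}
e^{-\alpha V}=\min\{1,wv/\kappa\}.
\ee
In this case $w\in W^{2,q}_{loc}(D)$ for all $q<\infty$ and, setting $\O=\{w>0\}$ and $\Lambda=D\setminus\O$,
\be\label{obst}
\Delta w=(f+Vw)1_\O\ \hbox{ in }D,\qquad f\ge0\ \hbox{ a.e. on }\Lambda.
\ee
Moreover, after a change on a null set, $V$ is finite and continuous in $\O$, it equals $+\infty$ on $\Lambda$, and $Vw$ is locally H\"older continuous in $D$.
\end{theo}

\begin{proof}
We always have $0\le w\le w^*$. If $m\ge m^*$, then $w^*$ is the state of an admissible potential by Lemma \ref{lobs} ii), so $w=w^*$.

Let $m<m^*$. We have $-\Delta z_M+V_Mz_M=h+\mu_M$, with $0\le\mu_M\le f^+$ and $\mu_Mw=0$. By \eqref{zM}, $V_M(z_M-w)\to0$ in $L^1$, while $V_Mw$ increases to $Vw$. Therefore $Vw\in L^1_{loc}(D)$ and
\be\label{distr}
-\Delta w+Vw=h+\mu\ \hbox{ in }\mathcal D'(D),\qquad0\le\mu\le f^+,\qquad\mu w=0.
\ee
If $Vw=0$ a.e., this gives $w=w^*$ and $V=0$ on $\{w^*>0\}$, whence $m\ge m^*$. So the set $A=\{w>0,\ V>\delta\}$ has positive measure for some $\delta>0$, and $V$ is finite a.e. on it.

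Let $\phi$ be bounded, with $V+t\phi\ge0$ for small $t>0$. The derivative of $\int gR_{V+t\phi}(h)$ at $t=0$ is $-\int\phi wv$. The choice $\phi=-1_A$ shows that the constraint is saturated. Furthermore, $\int\phi e^{-\alpha V}>0$ implies $\int\phi wv\ge0$. Adding multiples of $1_A$ to $\phi$, we deduce that, for every $\phi$ as above,
$$\int\phi\,(wv-\kappa e^{-\alpha V})\ge0,\qquad\hbox{where }\kappa=\int_Awv\Big/\int_Ae^{-\alpha V}>0.$$
Thus $wv\ge\kappa e^{-\alpha V}$, with equality on $\{V>0\}$, which is \eqref{EL}. Since $w\le Cv$, we obtain
\be\label{logb}
\alpha V\le\log^+(C/w^2).
\ee
Hence $Vw$ is bounded and $w\in W^{2,q}_{loc}(D)$. Now \eqref{obst} follows from \eqref{distr}, because $\Delta w=0$ a.e. on $\Lambda$. In $\O$ the potential is locally bounded, so $v\in W^{2,q}_{loc}(\O)$, and \eqref{EL} defines $V$ at every point.

Finally, let $x\in\O$ vary in a compact subset of $D$, and put $s=w(x)$. In a ball $B_{cs}(x)$ we have $w\ge s/2$, $v\ge cs$ and $|\Delta v|\le C/s$. Thus, at $x$, we have $|\nabla v|\le C/s$ and, by \eqref{EL}, $|\nabla(Vw)|\le C/s$. As $(Vw)^2\le Cw$, the continuous function $(Vw)^3$, which vanishes on $\Lambda$, is locally Lipschitz in $D$.
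\end{proof}

\begin{rema}\label{rwall}
Let $m<m^*$. By \eqref{obst} the wall is negligible if $f<0$. On the other hand, it contains $\{w^*=0\}$, which has positive measure as soon as $R_0(f)$ is positive somewhere.
\end{rema}

\section{Second order conditions of optimality}\label{ssecond}

From now on $m<m^*$. We fix a nonzero function $\psi\ge0$, smooth and with compact support in the open set $\{0<V<\infty\}$, and we put
$$\zeta=R_V(\psi)\le Cv.$$
The constants may depend on $\psi$. The first lemma converts a variation of the source into a variation of the potential that preserves the constraint to first order.

\begin{lemm}\label{lsecond}
For $|t|$ small and $M$ large,
\be\label{second}
\int gO_{V_M}(h+t\psi)\le\int gw+t\int\psi v+C(t^2+e^{-\alpha M}).
\ee
\end{lemm}

\begin{proof}
Let $K$ be the support of $\psi$, and let $\eta$ be the multiple of $\psi$ such that $\int g\eta=\int\psi v$. The function $\chi=\psi+\Delta\eta-V\eta$ is bounded, is supported in $K$, and satisfies $\int\chi v=0$.

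For $M$ large, in a fixed neighbourhood of $K$ we have $V_M=V$, and $z_M-w$ is subharmonic there. By \eqref{zM} and Lemma \ref{lobs} iii), the function $z=O_{V_M}(h+t\psi)-t\eta$ then satisfies
$$|z-w|\le C(|t|+e^{-\alpha M})\qquad\hbox{on }K.$$
Both $w$ and $V$ have a positive minimum on $K$. Hence $z\ge0$, and we may define a potential by $W=V-t\chi/z$ on $K$ and $W=V_M$ elsewhere. If $\mu$ is the multiplier of $O_{V_M}(h+t\psi)$, then $\mu=0$ on $K$ and $-\Delta z+Wz=h+\mu$. Thus $z=O_W(h)$. By \eqref{EL},
$$\int e^{-\alpha W}-m\le|D|e^{-\alpha M}+\frac{\alpha t}\kappa\int_K\chi v\,\frac wz+Ct^2\le C(t^2+e^{-\alpha M}).$$
The conclusion follows from \eqref{pen}.
\end{proof}

We first use \eqref{second} for variations that enlarge the wall.

\begin{lemm}\label{lin}
For small $t>0$ there is $P_t\in H^1_0(D)$ with $P_t\ge t\zeta-w$ and $\int|\nabla P_t|^2\le Ct^3$.
\end{lemm}

\begin{proof}
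Let $P_t=O_V(h-t\psi)-w+t\zeta$. Then $P_t=R_V(\mu)$, where $\mu\ge0$ is the multiplier of $O_V(h-t\psi)$. Since $O_V\le O_{V_M}$ and $\int g\zeta=\int\psi v$, letting $M\to\infty$ in \eqref{second} gives $\int\mu v=\int gP_t\le Ct^2$. On $\{\mu>0\}$ we have $P_t\le t\zeta\le Ctv$. Therefore
$$\int|\nabla P_t|^2\le\int\mu P_t\le Ct\int\mu v\le Ct^3.\qedhere$$
\end{proof}

For variations that shrink the wall we set, for $t\ge0$,
$$w_t=O_{V_M}\big(h-(V-V_M)w+t\psi\big),\qquad Y_t=w_t-w.$$
By \eqref{obst} we have $w_0=w$. So $Y_t$ is nonnegative and nondecreasing in $t$, and
\be\label{eqY}
-\Delta Y_t+V_MY_t=t\psi+\mu_t-f1_\Lambda,
\ee
where $\mu_t\ge0$ is bounded and vanishes on $\{w_t>0\}\supset\O$. In particular $Y_t$ is continuous. Both $U=Y_t$ and $U=Y_{2t}-Y_t$ are nonnegative and satisfy $-\Delta U+VU\ge t\psi$ in $\O$. Testing with $(t\zeta-U)^+\in H_V$ we find
\be\label{Ylow}
Y_t\ge t\zeta,\qquad Y_{2t}-Y_t\ge t\zeta.
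\ee

Let $\zeta_N=R_{V_N}(\psi)$. Since $\int V_N\zeta_N\le\int\psi$, a subsequence of $N\zeta_N1_\Lambda\,dx$ converges weakly* in $D$ to a measure $\omega$, which represents the flux of $\zeta$ into the wall.

\begin{lemm}\label{lout}
For $t>0$ small and $M$ large, $\int Y_t\,d\omega\le C(t^2+e^{-\alpha M})$.
\end{lemm}

\begin{proof}
Let $v_N=R_{V_N}(g)\ge v$, with $N>M$. By \eqref{eqY},
$$\int gY_t=\int v_N(-\Delta Y_t+V_NY_t)\ge t\int\psi v-\int_\Lambda fv_N+(N-M)\int_\Lambda v_NY_t.$$
Since $w_t\le O_{V_M}(h+t\psi)$, the left-hand side is bounded from above by \eqref{second}. We conclude by letting $N\to\infty$, because $\int_\Lambda v_N\to0$ and $\zeta_N\le Cv_N$.
\end{proof}

\section{Regularity of the free boundary}\label{sreg}

Let $G\subset D$ be an open set in which $f$ is positive and locally H\"older continuous. The same is then true of $F=f+Vw$, and $\Delta w=F1_{\{w>0\}}$. We use the following known facts about nonnegative solutions of this equation (see \cite{caf} and, for H\"older right-hand sides, Theorem 1.1 and Section 4 of \cite{fgs}).
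\begin{itemize}
\item $w\in C^{1,1}_{loc}(G)$, and $\sup_{B_r(a)}w\ge cr^2$ for small $r$, locally uniformly in $a\in\partial\O\cap G$.
\item $\partial\O\cap G$ is the disjoint union of a relatively open regular part and a singular part $\Sigma$. Near a regular point, $\O$ is the epigraph of a $C^{1,\beta}$ function.
\item At every $a\in\Sigma$ we have $w(a+y)=p_a(y)+o(|y|^2)$, for a nonzero quadratic form $p_a\ge0$.
\end{itemize}
Since $w\ge0$, the first fact gives $|\nabla w|^2\le Cw$ locally, so that $\sqrt w$ is locally Lipschitz in $G$.

Our claims are local, and we work near a point of $\partial\O\cap G$, taken as the origin. Put
$$\ell=\log(1/w),\qquad\Phi=w\ell\quad(\Phi=0\hbox{ on }\Lambda),\qquad c_0=f(0)/2.$$
In $\O$ we have $\Delta\Phi=(\ell-1)F-|\nabla w|^2/w$. Using also \eqref{EL} and \eqref{logb}, we fix $\rho>0$ such that $\overline B_{4\rho}\subset G$ and
\be\label{rho}
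\ell\ge1,\qquad0<\alpha V\le3\ell,\qquad\Phi\le\alpha c_0/16,\qquad\Delta\Phi\ge c_0\ell\qquad\hbox{in }\O\cap B_{4\rho}.
\ee
Let $\eps_0=c_0\rho^2/(12d)$. We choose the function $\psi$ of Section \ref{ssecond} positive on the compact set $\overline B_{3\rho}\cap\{\Phi\ge\eps_0\}$. After multiplying it by a large constant, we have
\be\label{psi}
\zeta\ge\Phi-\eps_0\qquad\hbox{in }B_{3\rho}.
\ee

The next lemma is the localization device of \cite{caf}.

\begin{lemm}\label{lcaf}
Let $H\in W^{2,d}_{loc}(\O\cap B_{2\rho})$ satisfy $H\ge-3\eps_0$ and $\liminf H\ge0$ at the points of $\partial\O\cap B_{2\rho}$. If $\Delta H\le-c_0/2$ a.e. on $\{H<0\}$, then $H\ge0$ in $\O\cap B_\rho$.
\end{lemm}

\begin{proof}
Suppose that $H(x_1)<0$ with $x_1\in\O\cap B_\rho$. The function $H+\frac{c_0}{4d}|x-x_1|^2$ is superharmonic in $\{H<0\}\cap B_\rho(x_1)$ and has nonnegative lower limit on the boundary of this set. Since it is negative at $x_1$, this contradicts the maximum principle.
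\end{proof}

The lemma applies to $H=\zeta-\Phi$, since $\Delta H\le V\Phi-c_0\ell\le-c_0/2$ on $\{H<0\}$. Therefore $\zeta>0$ in $\O\cap B_\rho$.

\subsection{Points of rank at least two}

Let $Z$ be the set of the points $a\in\Lambda\cap\overline B_{\rho/2}$ with the following property: for every $\eps>0$, the mean of $\zeta$ on $B_r(a)$ is at least $r^\eps$ for all small $r$.

\begin{lemm}\label{lrank}
Every point $a\in\Sigma\cap B_{\rho/2}$ of rank at least two belongs to $Z$.
\end{lemm}

\begin{proof}
In suitable coordinates $p_a(y)\ge c(y_1^2+y_2^2)$. Consider the cone $\mathcal C=\{y_1^2+y_2^2>\delta|y|^2\}$, and let $\lambda$ and $\varphi>0$ be the first Dirichlet eigenvalue and eigenfunction of $\mathcal C\cap\partial B_1$. If $d=2$ then $\lambda=0$. If $d\ge3$ then $\lambda\to0$ as $\delta\to0$, because $\{y_1=y_2=0\}$ has zero capacity in the sphere.

Given $\eps>0$, choose $\delta$ with $\lambda<\eps(\eps+d-2)$. Then $b(y)=|y|^\eps\varphi(y/|y|)$ satisfies $\Delta b=c|y|^{-2}b$ in $\mathcal C$, with $c>0$. For small $y\in\overline{\mathcal C}\setminus\{0\}$ we have $w(a+y)\ge c|y|^2$, hence $V(a+y)\le C\log(1/|y|)$. So $\Delta b\ge V(a+\cdot)\,b$ in $\mathcal C\cap B_{r_0}$ for a small $r_0$. Moreover, $\zeta(a+\cdot)$ has a positive minimum on $\overline{\mathcal C}\cap\partial B_{r_0}$. By the maximum principle, $\zeta(a+\cdot)\ge cb$ in $\mathcal C\cap B_{r_0}$. Since $\eps$ is arbitrary, $a\in Z$.
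\end{proof}

\begin{lemm}\label{lZ}
If $d\le3$ then $Z$ is empty. If $d\ge4$ then $\dim_\HH Z\le d-4$.
\end{lemm}

\begin{proof}
Suppose not. Take $s=0$ if $d\le3$, and $d-4<s<\min\{\dim_\HH Z,d-2\}$ if $d\ge4$. Fix $0<\eps<(s-d+4)/6$. The set $Z$ is covered by the compact sets
$$E_j=\Big\{a\in\Lambda\cap\overline B_{\rho/2}\ :\ \int_{B_r(a)}\zeta\ge r^\eps|B_r|\ \hbox{ for all }r<\rho/j\Big\},\qquad j\ge1.$$
One of them carries a probability measure $\nu$ with $\nu(B_r(x))\le Cr^s$ for all $x$ and $r$. This is Frostman's lemma if $s>0$; if $s=0$ we take a Dirac mass.

The function $\nu_r=|B_r|^{-1}1_{B_r}*\nu$ is bounded by $Cr^{s-d}$, and its integral on any ball of radius $\tau\ge r$ is at most $C\tau^s$. Hence $R_0(\nu_r)\le Cr^{s+2-d}|\log r|$. We apply Lemma \ref{lin} with $t=r^{2-2\eps}$. As $w\le Cr^2$ on the support of $\nu_r$, for small $r$ we have
$$\int P_t\nu_r\ge r^{2-\eps}-Cr^2\ge r^2.$$
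By the Cauchy--Schwarz inequality,
$$r^4\le\int|\nabla P_t|^2\int\nu_rR_0(\nu_r)\le Cr^{4+(s-d+4-6\eps)}|\log r|,$$
which is false for small $r$.
\end{proof}

\subsection{The whole singular set}

In the next three lemmas we assume $f,g\in C^2(G)$.

\begin{lemm}\label{lF}
For $x\in\O\cap B_{2\rho}$ and $|y|$ small, uniformly in $x$, we have
\be\label{taylor}
|\nabla F(x)|\le C,\qquad|F(x+y)-F(x)-y\cdot\nabla F(x)|\le C|y|^2\ell(x).
\ee
Moreover, $\sup_{B_r(a)}\zeta\ge cr$ for all $a\in\partial\O\cap B_{\rho/2}$ and all small $r$.
\end{lemm}

\begin{proof}
It is enough to prove \eqref{taylor} for $Vw$. Let $s=\sqrt{w(x)}$. In a ball $B_{4cs}(x)$ the function $w$ is comparable to $s^2$, and $v$ is at least a constant times $s^2$. Thus $\Delta v=(V-g/v)v$ there, with $|V-g/v|\le Cs^{-2}$.

Rescale this ball to unit size. By the Harnack inequality and interior estimates, on a smaller ball $v/v(x)$ is bounded from below and bounded in $C^1$. The function $w/s^2$ is bounded from below and bounded in $C^{1,1}$. By \eqref{EL} and Schauder estimates, $v/v(x)$ is then bounded in $C^2$ on a still smaller ball. Scaling back,
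$$|\nabla^k(Vw)|\le Cs^{2-k}\ell(x)\qquad\hbox{in }B_{cs}(x),\quad k=0,1,2.$$
This proves \eqref{taylor} for $|y|\le cs$. If $|y|>cs$, then $w(x+y)\le C|y|^2$, so that
$$(Vw)(x+y)\le C|y|^2\log(1/|y|)\le C|y|^2\ell(x).$$
The terms $(Vw)(x)$ and $y\cdot\nabla(Vw)(x)$ satisfy the same bound, and \eqref{taylor} is proved.

Now let $e$ be a unit vector and $H=\zeta-\Phi-\delta\partial_ew$. On $\{H<0\}$ we have
$$\Delta H\le V(\Phi+C\delta)-c_0\ell+\delta|\nabla F|.$$
By \eqref{rho} and \eqref{psi}, Lemma \ref{lcaf} applies for a small $\delta>0$ independent of $e$. Hence $\zeta\ge\delta|\nabla w|$ in $B_\rho$, and the last claim follows from $\sup_{B_r(a)}w\ge cr^2$.
\end{proof}

The key step is that $w_t(x)$ is almost convex in the pair $(x,t)$. As a consequence, a variation of size $r^2$ removes the wall within distance $r$ of every singular point.

\begin{lemm}\label{lclean}
There is $K\ge1$ with the following property. For small $r>0$, let $t=Kr^2$ and $e^{-\alpha M}=r^4$. Then $w_t>0$ a.e. in $B_r(a)$, for every $a\in\Sigma\cap B_{\rho/2}$.
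\end{lemm}

\begin{proof}
Fix $|y|\le r$ and $\theta\in(0,1)$, and write $x'=x+(1-\theta)y$ and $x''=x-\theta y$. We claim that
\be\label{convex}
w(x)\le\theta w_t(x')+(1-\theta)w(x'')\qquad\hbox{for all }x\in B_\rho.
\ee
Let $T\phi(x)=\theta\phi(x')+(1-\theta)\phi(x'')-\phi(x)$. In $\O\cap B_{2\rho}$ we have $|Tw|\le C\theta r^2$ and, by \eqref{taylor}, $|TF|\le C\theta r^2\ell$. We check the assumptions of Lemma \ref{lcaf} for
$$H(x)=\frac{\theta w_t(x')+(1-\theta)w(x'')-w(x)}{\theta t}-\Phi(x)=\frac{Y_t(x')}t+\frac{Tw(x)}{\theta t}-\Phi(x).$$
The first expression shows that $H\ge0$ on $\partial\O$. The second one, with \eqref{Ylow} and \eqref{psi}, gives
$$H(x)\ge\Phi(x')-\Phi(x)-\eps_0-C/K\ge-3\eps_0$$
for $K$ large and $r$ small.

Next we observe that $\alpha V_M(x')\le4\ell(x)$. If $w(x)\le r$, this holds by the choice of $M$. If $w(x)>r$, then $\sqrt{w(x')}\ge(1-C\sqrt r)\sqrt{w(x)}$, and it follows from \eqref{rho}.

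By \eqref{obst} and \eqref{eqY}, in $G$ we have $\Delta w_t\le F+V_MY_t$ and $\Delta w\le F$, while $\Delta w=F$ in $\O$. On $\{H<0\}$ we also have $Y_t(x')/t\le\Phi(x)+C/K$. On this set, therefore,
$$\Delta H\le\frac{TF}{\theta t}+V_M(x')\frac{Y_t(x')}t-c_0\ell\le\Big(\frac CK+\frac4\alpha\Phi-c_0\Big)\ell\le-\frac{c_0}2$$
for $K$ large. None of these choices depends on $y$ or $\theta$. Hence $H\ge0$ in $\O\cap B_\rho$. This proves \eqref{convex}, which is trivial on $\Lambda$.

Suppose now that $w_t(a+y)=0$, with $|y|\le r$. Taking $x=a+\theta y$ in \eqref{convex} we get $w(a+\theta y)=0$ for all $\theta\in(0,1)$, and so $p_a(y)=0$. The zeros of $w_t$ in $B_r(a)$ thus lie in a hyperplane.
\end{proof}

\begin{lemm}\label{lflux}
Let $\Sigma_r$ be the $r$-neighbourhood of $\Sigma\cap B_{\rho/2}$. Then $\omega(\Sigma_r)\le Cr$ for small $r$.
\end{lemm}

\begin{proof}
Take $t$, $M$ and $a$ as in Lemma \ref{lclean}. For small $r$, the functions $\psi$, $\mu_t$ and $\mu_{2t}$ vanish a.e. in $B_r(a)$. So $U=Y_{2t}-Y_t\ge0$ solves $\Delta U=V_MU$ there, and $Mr^2\le1$. The Harnack inequality, \eqref{Ylow} and Lemma \ref{lF} give
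$$\inf_{B_{r/2}(a)}Y_{2t}\ge\inf_{B_{r/2}(a)}U\ge c\sup_{B_{r/2}(a)}U\ge ct\sup_{B_{r/2}(a)}\zeta\ge cr^3.$$
By Lemma \ref{lout}, $r^3\omega(\Sigma_{r/2})\le Cr^4$.
\end{proof}

We can now prove the main result.

\begin{theo}\label{main}
Let $0<m<m^*$, let $V$ be any solution of \eqref{minpb}, and let $f$ be positive and locally H\"older continuous in an open set $G\subset D$. Then $G\cap\partial\{V=+\infty\}$ is locally a $C^{1,\beta}$ hypersurface outside the relatively closed singular set $\Sigma$, and the following hold.
\begin{itemize}
\item[i)] The set of singular points of rank at least two is empty if $d\le3$, and has Hausdorff dimension at most $d-4$ if $d\ge4$.
\item[ii)] If $f,g\in C^2(G)$, then $\Sigma$ has locally finite $\HH^{d-2}$ measure in $G$. In particular, if $d=2$, every compact subset of $G$ contains finitely many singular points.
\end{itemize}
\end{theo}

\begin{proof}
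The first assertion follows from Theorem \ref{tfirst} and the facts recalled above, and i) follows from Lemmas \ref{lrank} and \ref{lZ}. Since $\HH^{d-2}(Z)=0$, for ii) it is enough to show that $E=(\Sigma\cap B_{\rho/2})\setminus Z$ has finite $\HH^{d-2}$ measure.

For a small $\eps>0$ and every $\delta>0$, the bound $|\nabla w|^2\le Cw$ gives
$$\Delta(w+\delta)^{1-\eps}\ge c(w+\delta)^{-\eps}1_\O\qquad\hbox{in }B_{2\rho}.$$
Testing with a cut-off function and letting $\delta\to0$, we get $w^{-\eps}\in L^1(\O\cap B_\rho)$. Hence $V\in L^q(\O\cap B_\rho)$ for all $q<\infty$. We may then pass to the limit in the equation of $\zeta_N$, and obtain
$$\Delta\zeta=\omega+V\zeta1_\O-\psi\qquad\hbox{in }B_\rho.$$

Let $a\in E$. The function $\zeta$ is subharmonic in a ball centred at $a$, of radius independent of $a$. Its mean $\sigma(r)$ on $\partial B_r(a)$ is thus nondecreasing, and $\sigma(0^+)=0$ because $a\notin Z$. Comparing $\zeta$ with its Poisson integral, and using Lemma \ref{lF}, we have
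$$\sigma(r)\ge c\sup_{B_{r/2}(a)}\zeta\ge cr,\qquad\|\zeta\|_{L^{q'}(B_r(a))}\le Cr^{d/q'}\sigma(r)\quad\hbox{for }q>d,$$
where $q'=q/(q-1)$. By H\"older's inequality, $\int_{\O\cap B_r(a)}V\zeta\le Cr^{d-1}\sigma(r)$. Therefore, for a.e. $r$,
$$\sigma'(r)=c_d\,r^{1-d}\Delta\zeta\big(B_r(a)\big)\le Cr^{1-d}\omega\big(B_r(a)\big)+C\sigma(r).$$
Gronwall's lemma now gives, for small $R$ and uniformly in $a$,
$$\int_0^Rr^{1-d}\omega\big(B_r(a)\big)\,dr\ge c\sigma(R)\ge cR.$$

Set $r_j=2^{-j}R$. Then $\sum_{j\ge0}r_j^{2-d}\omega(B_{r_j}(a))\ge cR$, so for some $j$ the $j$-th term is at least $c'2^{-j/2}R$. Equivalently,
$$\omega\big(B_{r_j}(a)\big)\ge c'\,2^{j/2}r_j^{d-1}.$$
By Lemma \ref{lflux}, a disjoint family of balls of radius $r_j$, centred in $E$ and with this property, has at most $C2^{-j/2}r_j^{2-d}$ elements. We take a maximal family for each $j$ and double the radii. This gives a cover of $E$ by balls of radius at most $2R$, whose radii to the power $d-2$ sum to at most $C\sum_j2^{-j/2}$. Letting $R\to0$ concludes the proof.
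\end{proof}

\begin{rema}
The assumption $m<m^*$ cannot be dropped. Every nonnegative $w\in C^\infty_c(D)$ equals $w^*$ for $f=\Delta w$, and so $-w$ is the optimal state for all $m\ge m^*$. Taking $w=|x|^2$ or $w=x_1^2$ near a point, we see that both i) and ii) then fail for the free boundary of the state.
\end{rema}

\section{Some examples}\label{sexam}

We take $g=1$ and $D$ a ball, and we construct singular solutions of \eqref{EL}--\eqref{obst}. Since the problem is not convex, we must also prove that they are optimal, and we do so for $\alpha$ large. In this section the constants are independent of $\alpha$ and $t$, and $q>d$ is fixed.

Let $\O\subset D$ be a fixed open set, $\Lambda=D\setminus\O$, let $R_\O$ be the Green operator of $\O$, and let $v_0=R_\O(1)$. Suppose that for every large $\alpha$ we have a source $f$, a nonnegative $w\in H^1_0(D)\cap C_0(D)$ with $\{w>0\}=\O$, and functions $v$ and $V$, with $v=0$ and $V=+\infty$ on $\Lambda$, such that
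\be\label{cand}
\begin{cases}
\Delta w=(f+Vw)1_\O,\quad|f|\le C\quad\hbox{in }D,\qquad f\ge0\quad\hbox{on }\Lambda,\\
-\Delta v+Vv=1,\quad v_0/2\le v\le v_0,\quad w\le Cv_0\quad\hbox{in }\O,\\
e^{-\alpha V}=wv/\kappa\le1/2,\qquad m:=\int e^{-\alpha V}\ge c,\qquad\|\ell\|_{L^q(\O)}\le C.
\end{cases}
\ee
Here $\kappa$ is independent of $\alpha$, and now $\ell=1+|\log w|$. Since $w=O_0(h-Vw)\le w^*$, we have $m<|\O|\le m^*$.

Let $\tilde V$ be an optimal potential for these data, let $\tilde w,\tilde v,\tilde\kappa$ be as in Theorem \ref{tfirst}, and put $E=\tilde V\tilde w-Vw$. We have $\tilde\kappa m\le\int\tilde w\tilde v\le C$. Hence \eqref{logb} holds for both potentials with a uniform constant, and $|E|\le C/\alpha$.

\begin{lemm}\label{lver}
Assume that for every small $t>0$ with $t\ge\|E\|_{L^q(\O)}$ we have $|\tilde w-w|\le Ct$ in $D$, and that there is a positive harmonic function $\Gamma$ in $\O$ such that, in $\O$,
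\begin{gather}
cv_0^2\le w\Gamma\le Cv_0,\qquad R_\O(\ell\Gamma)\le C\Gamma,\label{H1}\\
-Ctv_0\le\tilde w-w\le Ct(v_0+t\Gamma),\qquad\tilde v\le C(v_0+t\Gamma).\label{H2}
\end{gather}
Then $\tilde V=V$ for $\alpha$ large.
\end{lemm}

\begin{proof}
Take such a $t$ with $t\le C/\alpha$. Let $A=\{x\in\O:w>Ktv_0\}$, where $K$ is fixed so that $\tilde w\ge w/2$ in $A$. Then $\alpha(V+\tilde V)\le C\ell$ in $A$. By \eqref{H1} we have $v_0\le C\Gamma$ in $\O$, and $v_0\le Ct\Gamma$ in $\O\setminus A$. Thus the quantities
$$\beta=\sup_\O\frac{|\tilde v-v|}\Gamma,\qquad\gamma=\sup_A\frac{\alpha v|\tilde V-V|}{\ell\Gamma}$$
are at most $C$, and $|\tilde v-v|\le Ct\Gamma$ in $\O\setminus A$. Moreover, $|\tilde v-v|-Ct\Gamma$ has nonpositive upper limit on $\partial A$; at points of $\partial\O$ we use here that $v_0<w/(Kt)\to0$.

In $A$ we have $\Delta(\tilde v-v)=\tilde V(\tilde v-v)+(\tilde V-V)v$. The maximum principle and \eqref{H1} give $\beta\le Ct+C(\beta+\gamma)/\alpha$. For $\alpha$ large this yields
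\be\label{beta}
\beta\le Ct+C\gamma/\alpha\le C/\alpha.
\ee
Also, $|\tilde w\tilde v-wv|\le C(t+\beta)$ in $D$. The functions $\min\{1,\tilde w\tilde v/\tilde\kappa\}$ and $wv/\kappa\le1/2$ have the same integral $m\ge c$. For $\alpha$ large this forces $\tilde\kappa\ge3\kappa/4$. The truncation is then inactive, so $\tilde\kappa m=\int\tilde w\tilde v$ and $|\log(\tilde\kappa/\kappa)|\le C(t+\beta)$.

In $A$ we further have
$$v|\log(\tilde w/w)|\le\frac{2v_0|\tilde w-w|}w\le Ct\Gamma,\qquad v|\log(\tilde v/v)|\le C\ell\,|\tilde v-v|.$$
The second bound is clear where $\tilde v\ge v/2$, and elsewhere it follows from $\tilde v\ge c\tilde w\ge cw/2$. By \eqref{EL} we obtain $\gamma\le C(t+\beta)$, and then $\gamma\le Ct$ by \eqref{beta}. Consequently, in $A$,
$$\alpha|E|\le\alpha\tilde V|\tilde w-w|+\gamma\,\ell\,w\Gamma/v\le Ct\ell.$$
In $\O\setminus A$ we have $w+\tilde w\le Ct$, so again $\alpha|E|\le Ct|\log t|\le Ct\ell$.

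Hence $\|E\|_{L^q(\O)}\le Ct/\alpha$. Letting $t$ decrease to $\|E\|_{L^q(\O)}$, we get $E=0$ in $\O$. We may then let $t\to0$, which gives $\tilde w=w$ and $\tilde V=V$.
\end{proof}

\begin{theo}\label{texam}
In each of the following cases there are $f\in L^\infty(D)$, $\alpha>0$ and $m\in(0,m^*)$ such that problem \eqref{minpb}, with $g=1$, has a unique solution, whose wall is as described.
\begin{itemize}
\item[i)] Let $d\ge4$, and let $S$ be a nonempty smooth compact submanifold of the ball $D$, without boundary and of dimension $d-4$. The source is positive and H\"older continuous near $S$, the wall is $S$, and all its points are singular of rank four.
\item[ii)] Let $d=2$ and $D=B_3$. The source equals $1$ near the wall, and the wall is the complement of two tangent open unit discs. The point of tangency is singular of rank one.
\end{itemize}
\end{theo}

\begin{proof}
i) Let $\O=D\setminus S$ and $\varrho=\dist(\cdot,S)$. Since $S$ has zero capacity, $R_\O=R_0$. Fix a smooth function $w$, positive in $\O$, equal to $\varrho^2$ near $S$ and to $v_0$ near $\partial D$. Let $\kappa=2\max(wv_0)$. The map
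$$v\mapsto R_V(1),\qquad V=\alpha^{-1}\log\big(\kappa/(wv)\big),$$
is order preserving. For $\alpha$ large it sends $\{v_0/2\le v\le v_0\}$ into itself, because
$$0\le v_0-R_V(1)\le CR_0(\ell)/\alpha\le Cv_0/\alpha.$$
Monotone iteration gives a fixed point. We set $f=\Delta w-Vw$, which is locally H\"older continuous and equals $8$ on $S$. Then \eqref{cand} holds.

Let $\Gamma$ be the Green potential in $D$ of the measure $\HH^{d-4}$ on $S$. It is comparable to $v_0\varrho^{-2}$, while $w$ is comparable to $v_0\varrho^2$. Near $S$ we have $-\Delta\varrho^{-1}=\varrho^{-3}(1+O(\varrho))$, so that
$$R_0(\ell\Gamma)\le CR_0(\varrho^{-3})\le Cv_0/\varrho\le C\Gamma.$$
This gives \eqref{H1}. Finally, $\tilde v\le v_0$. Since $w=O_0(h-Vw)$ and $\tilde w=O_0(h-\tilde V\tilde w)$, Lemma \ref{lobs} iii) and the $W^{2,q}$ estimates give $|\tilde w-w|\le R_0(|E|)\le Ctv_0$. So Lemma \ref{lver} applies.

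\smallskip
ii) Let $B^\pm$ be the unit discs centred at $(0,\pm1)$, and $\O=B^+\cup B^-$. In both discs we use the same functions of the distance $r$ from the centre. Given a radial $V\ge0$ in $L^q$, let $v$ solve $-\Delta v+Vv=1$ with zero boundary values, and let $z$ solve
$$z''+z'/r=1+Vz\ \hbox{ in }(1/4,1),\qquad z(1)=z'(1)=0.$$
Put $w=\chi z+1-\chi$, where $0\le\chi\le1$ is smooth, vanishes for $r\le1/3$ and equals $1$ for $r\ge1/2$. The function $\bar w$ obtained for $V=0$ is comparable to $v_0^2$.

Let $\kappa=4\max(\bar wv_0)$, and consider the closed convex subset of $L^q$ formed by the radial functions $V$ with
$$\big|\alpha V-\log\big(\kappa/(\bar wv_0)\big)\big|\le\log2.$$
For $\alpha$ large its elements are small in $L^q$, so that $\bar w\le w\le2\bar w$ and $v_0/2\le v\le v_0$. The map $V\mapsto\alpha^{-1}\log(\kappa/(wv))$ thus sends this set into itself. It is continuous and compact, and Schauder's theorem gives a fixed point. We set $f=\Delta w-Vw$ in $\O$, and $f=1$, $w=0$ on $\Lambda$. Then \eqref{cand} holds, $f=1$ near $\Lambda$, and $w(x)=x_2^2/2+o(|x|^2)$ at the origin.

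To check the assumptions of Lemma \ref{lver} we build a barrier. Let $\Pi(x_1,x_2)=x_2/(x_1^2+x_2^2)$. For small $\eps>0$, let $\eta(s)=|s|$ if $|s|\ge\eps$, and $\eta(s)=(s^2+\eps^2)/(2\eps)$ otherwise. Define
$$Q(x)=\sum_\pm\frac{\big((\eps-\dist(x,B^\pm))^+\big)^2}{2\eps}+L\eps\,\Pi\big(x_1,3\sqrt\eps+\eta(x_2)\big).$$
The Laplacian of each of the first two terms is at most $\eps^{-1}1_{\{0<\dist(x,B^\pm)<\eps\}}-\HH^1|_{\partial B^\pm}$. These two annuli meet $\O$ only inside the strip $\{|x_2|<\eps\}$. The last term is $C^{1,1}$ and is harmonic outside the strip. Inside the strip its Laplacian is $L(\partial_2\Pi+O(\eps^{-1/2}))$, with $\partial_2\Pi\le C/\eps$. At the points of $\O$ in the strip we have $x_1^2<2\eps$, and so $\partial_2\Pi\le-c/\eps$. Fixing a large constant $L$, we obtain
$$\Delta Q\le C_1\eps^{-1}1_\Lambda-\HH^1|_{\partial\O},\qquad0\le Q\le C\eps\Gamma\le C,$$
where $\Gamma=1+\Pi(x_1,3\sqrt\eps+|x_2|)$. This function is harmonic in $\O$, where $1\le\Gamma\le C/|x|\le C/v_0$. In particular $\ell\Gamma$ is bounded in $L^{3/2}(\O)$, so $R_\O(\ell\Gamma)\le C$ and \eqref{H1} holds.

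Let $e=R_\O(|E|+t)$, extended by zero. By the $W^{2,q}$ estimates in the two discs,
$$0\le e\le Ctv_0,\qquad\Delta e\le-(|E|+t)1_\O+C_2t\,\HH^1|_{\partial\O}.$$
We choose $\eps=2C_1C_2t$. For small $t$, the function $U=w+e+C_2tQ\ge0$ then satisfies $\Delta U\le f+\tilde V\tilde w-t$ in $D$. Testing with $(\tilde w+t\tilde v-U)^+\in H_{\tilde V}$, we get $\tilde w+t\tilde v\le U$. On the other hand, $\Delta(\tilde w-w)\le E$ in $\O$ and $\tilde w\ge w$ on $\partial\O$, so $\tilde w\ge w-e$. These two bounds imply \eqref{H2} and $|\tilde w-w|\le Ct$ in $D$, and Lemma \ref{lver} concludes the proof.
\end{proof}

\end{document}
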